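# Convergence Rate Limits for the Mirror Descent Method: IQCs and the Impossibility of Dual-Space Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the mirror descent (MD) method can be accelerated by redesigning the update of its dual variable. When the objective and the distance generating function are smooth and strongly convex, MD needs about $\kappa\ln(1/\varepsilon)$ iterations, where $\kappa$ is the product of their condition numbers. If either function is quadratic, momentum in the dual space reduces $\kappa$ to $\sqrt\kappa$. We prove that this gain disappears in general. Once both condition numbers exceed a power of $\ln\kappa$, MD is optimal up to logarithmic factors among all methods whose dual iterates move in the span of past gradients. The coefficients may be time-varying, have unlimited memory, and depend continuously on the observed inner products and function values. For smooth convex objectives, such methods cannot improve the exponent of the $1/N$ rate. The proof bounds what any integral quadratic constraint (IQC) certificate can achieve, using determinant inequalities for time-varying Zames–Falb multipliers.

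## I. Introduction

The mirror descent (MD) method [1] updates a dual variable by $z_{k+1}=z_k-\eta(\nabla f\circ\nabla\bar\phi)(z_k)$, where $f$ is the objective and $\bar\phi$ is the conjugate of a distance generating function (DGF) $\phi$. Li, Laib and Lestas [2] wrote this iteration as a Lur'e system with two gradient nonlinearities and analyzed it with integral quadratic constraints (IQCs), in the manner of [4]. They obtained numerically the rate $(\kappa-1)/(\kappa+1)$, where $\kappa=\kappa_f\kappa_\phi$ is the product of the condition numbers, and proposed accelerated MD methods as the next problem. Their framework was developed further in [3].

The direct route to acceleration is to keep the operator $\nabla f\circ\nabla\bar\phi$ and replace the integrator in the loop by a better controller. In the Euclidean case, momentum reduces the complexity from $\kappa$ to $\sqrt\kappa$ [5], and a stepsize schedule alone reduces it to about $\kappa^{0.79}$ [8]. The accelerated MD methods of [6], [7] instead evaluate $\nabla f$ at averages formed in the primal space. This raises the question of whether leaving the original loop is necessary.

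Known lower bounds do not answer this question. The bounds for a single gradient nonlinearity [1], [11], [21] are of order $\sqrt\kappa$, and quadratic examples cannot give more. The closest results are those of Dragomir et al. [9] and Aguirre and Ostrovskii [10], which rule out acceleration when $f$ is only smooth *relative* to $\phi$. They do not apply to the class of [2], on which accelerated first-order methods exist.

The contributions of this paper are as follows.

1. We show that no choice of fixed coefficients for the dual update improves on MD by more than logarithmic factors, provided $\kappa_f$ and $\kappa_\phi$ exceed a power of $\ln\kappa$. This covers arbitrary time-varying momentum and stepsizes, and any affine combination of the primal iterates as output.
2. We extend the bound to coefficients chosen online by any continuous rule.
3. We deduce that, for smooth convex objectives, these methods cannot beat $1/N$ by more than logarithmic factors, although primal averaging attains $1/N^2$.

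The bound concerns this class of methods, not all first-order methods. It does not cover discontinuous or randomized rules for the coefficients.

Section II introduces the IQCs and the class of methods. Sections III and IV treat fixed and adaptive coefficients, respectively. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

For a square matrix $P$, let $P_{\rm s}=(P+P^T)/2$ and $\|v\|_P^2=v^TPv$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The all-ones vector is $\mathbf 1$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

The set of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ is $S(\mu,L)$. Throughout, $f\in S(\mu_f,L_f)$ and $\phi\in S(\mu_\phi,L_\phi)$, with $\mu_f,\mu_\phi>0$. For a horizon $N\ge1$ we put
$$\kappa_f=L_f/\mu_f,\quad \kappa_\phi=L_\phi/\mu_\phi,\quad \kappa=\kappa_f\kappa_\phi,\quad n=N+1,\quad \ell=\ln(\kappa+N).$$
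Vectors in $\mathbb R^n$ are indexed by $0,\dots,N$, with standard basis $e_0,\dots,e_N$. An extra index $\star$ stands for the optimum, and $e_\star=0$.

### B. Integral quadratic constraints

We use the interpolation theorem of Taylor, Hendrickx and Glineur.

**Lemma 1** ([13, Theorem 4]). *Let $0<\mu<L$. Given finitely many triples $(x_i,u_i,f_i)$, there is $f\in S(\mu,L)$ with $f(x_i)=f_i$ and $\nabla f(x_i)=u_i$ if and only if, for all $i,j$,*
$$f_j-f_i+u_i^T(x_i-x_j)\ge\frac{\frac1L\|u_i-u_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L(u_i-u_j)^T(x_i-x_j)}{2(1-\mu/L)}.\tag{1}$$

For $\mu=a\le1/2$ and $L=1/a$, inequality (1) is implied by
$$f_j-f_i+u_i^T(x_i-x_j)\ge a\left(\|u_i-u_j\|^2+\|x_i-x_j\|^2\right).\tag{2}$$

Let $\mathcal Z$ be the cone of $n\times n$ matrices with nonpositive off-diagonal entries and nonnegative row and column sums. These are the finite-horizon, time-varying Zames–Falb multipliers [14]. The cone is closed under transposition.

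A matrix $P$ belongs to $\mathcal Z$ exactly when
$$P=\sum_{i\ne j}p_{ij}e_i(e_i-e_j)^T,\qquad i,j\in\{\star,0,\dots,N\},\tag{3}$$
for weights $p_{ij}\ge0$ that are *balanced*, meaning $\sum_jp_{ij}=\sum_jp_{ji}$ for every $i$. The weights are $p_{ij}=-P_{ij}$, $p_{i\star}=(P\mathbf 1)_i$ and $p_{\star j}=(P^T\mathbf 1)_j$. Balance gives
$$P_{\rm s}=\tfrac12\sum p_{ij}(e_i-e_j)(e_i-e_j)^T\succeq0.$$

### C. Mirror descent and dual-space methods

Let $x^{\rm opt}$ minimize $f$, let $z^{\rm opt}=\nabla\phi(x^{\rm opt})$, and let $D_\phi(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)$. Relative to $\phi$, the function $f$ is $(L_f/\mu_\phi)$-smooth and $(\mu_f/L_\phi)$-strongly convex. By the analysis in [15], MD with $\eta=\mu_\phi/L_f$ therefore satisfies
$$D_\phi(x^{\rm opt},x_k)\le(1-1/\kappa)^kD_\phi(x^{\rm opt},x_0).\tag{4}$$

A *dual-space method* generates, for $k=0,\dots,N$,
$$z_k=z_0-\sum_{j<k}h_{kj}u_j,\qquad x_k=\nabla\bar\phi(z_k),\qquad u_k=\nabla f(x_k),\tag{5}$$
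and returns $\hat x=\sum_kw_kx_k$ with $\sum_kw_k=1$. The matrix $H=(h_{kj})$ is strictly lower triangular. There is no restriction on the signs or sizes of the coefficients.

The method has *fixed coefficients* if $(H,w)$ depends only on $N$ and the constants $\mu_f,L_f,\mu_\phi,L_\phi$. Examples are MD with any stepsize schedule, dual averaging, mirror prox, optimistic MD, and heavy-ball or Nesterov momentum on $z$, with or without scheduled restarts.

An *instance* consists of a dimension $d$, functions $f$ and $\phi$, and a point $z_0\ne z^{\rm opt}$. For fixed coefficients, we may translate $x$ and add affine terms so that
$$x^{\rm opt}=z^{\rm opt}=0,\qquad f(0)=\phi(0)=0.\tag{6}$$

## III. Dual-Space Methods with Fixed Coefficients

We first turn a convergence guarantee into a matrix identity between two multipliers. We then show that multipliers in $\mathcal Z$ cannot satisfy this identity if the guarantee is too strong.

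Dividing $f$ by $\sqrt{\mu_fL_f}$ and $\phi$ by $\sqrt{\mu_\phi L_\phi}$ only rescales $z$, $u$ and $H$. In the proofs of this section we therefore assume (6) and
$$f\in S(a,1/a),\qquad\phi\in S(b,1/b),\qquad a=\kappa_f^{-1/2},\quad b=\kappa_\phi^{-1/2}.$$

### A. Convergence guarantees in the form of IQC certificates

The next lemma starts from the duality argument of performance estimation [12], [13].

**Lemma 2.** *Let $a,b\le1/2$ and $\varepsilon>0$. Suppose that no instance satisfies $\|\hat x\|\ge\varepsilon\|z_0\|$. Then there are $\Lambda,M\in\mathcal Z$ with $\Lambda_{\rm s},M_{\rm s}\succ0$, and a matrix $U=[U_1\ U_2\ U_3]$ with $\|U\|\le4$, with the following property. Define*
$$B=\begin{bmatrix}\sqrt a\,\Lambda_{\rm s}^{1/2}\\ \sqrt b\,M_{\rm s}^{1/2}\end{bmatrix},\qquad W=B^TB=a\Lambda_{\rm s}+bM_{\rm s},$$
$$E_1=\sqrt a\,B^TU_1\Lambda_{\rm s}^{1/2},\qquad E_2=\sqrt b\,B^TU_2M_{\rm s}^{1/2},\qquad r=B^TU_3\in\mathbb R^n.$$
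*Then*
$$\Lambda+E_1=(M+E_2)H,\qquad(M+E_2)\mathbf 1=-\varepsilon r,\qquad\|\mathbf 1\|_W^2\ge\tfrac12.\tag{7}$$

*Proof.* Take vectors $z_0,u_0,\dots,u_N,x_0,\dots,x_N$ with Gram matrix $\Gamma$, and define $z_k$ by the first equation in (5). Set all quantities with index $\star$ to zero. Impose three families of constraints:

- inequality (2) for the triples $(x_i,u_i,f_i)$;
- inequality (2), with $b$ in place of $a$, for the triples $(x_i,z_i,\phi_i)$;
- the inequality $\|\hat x\|^2\ge\varepsilon^2\|z_0\|^2$.

Together they read $q(\Gamma)+Dv\ge0$, where $q$ is linear, $D$ is a constant matrix, and $v$ lists the values $f_i,\phi_i$.

By Lemma 1, any solution is a trajectory of (5). If $z_0=0$, that trajectory is zero. The hypothesis thus excludes all solutions with $\Gamma\ne0$.

Hence the compact convex set $\{q(\Gamma):\Gamma\succeq0,\ \operatorname{tr}\Gamma=1\}$ is disjoint from the polyhedral cone $\{s-Dv:s\ge0\}$. Strict separation gives $\lambda\ge0$ with $D^T\lambda=0$ and $\lambda^Tq(\Gamma)<0$ for all nonzero $\Gamma\succeq0$. The condition $D^T\lambda=0$ says that the weights of each of the first two families are balanced.

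Let $\Lambda$ and $M$ be the transposes of the corresponding matrices (3), and let $\nu\ge0$ be the last weight. Taking $\Gamma$ of rank one gives
$$x^T(\Lambda u+Mz)+\nu(w^Tx)^2<2\|x\|_W^2+2a\|u\|_\Lambda^2+2b\|z\|_M^2+\nu\varepsilon^2z_0^2\tag{8}$$
for all nonzero $(z_0,u,x)\in\mathbb R^{2n+1}$, where $z=z_0\mathbf 1-Hu$.

Since (8) is strict, we may add a small multiple of $I$ to $\Lambda$ and $M$ and increase $\nu$ slightly. After rescaling, $\Lambda_{\rm s},M_{\rm s}\succ0$ and $\nu=1$. The choice $(z_0,u,x)=(0,0,\mathbf 1)$ gives the last claim in (7).

Now drop the term $(w^Tx)^2$ and optimize over $x$. This yields $\|W^{-1/2}(\Lambda u+Mz)\|\le4\|\zeta\|$, where
$$\zeta=\left(\sqrt a\,\Lambda_{\rm s}^{1/2}u,\ \sqrt b\,M_{\rm s}^{1/2}z,\ \varepsilon z_0\right).$$
The vectors on both sides are linear in $(z_0,u)$, so $W^{-1/2}(\Lambda u+Mz)=-U'\zeta$ for a matrix $U'$ with $\|U'\|\le4$. Put $U=BW^{-1/2}U'$, noting that $BW^{-1/2}$ is an isometry. Then
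$$(\Lambda+E_1)u+(M+E_2)z+\varepsilon rz_0=0.$$
Comparing the coefficients of $u$ and $z_0$ gives the first two claims. ∎

Because $H$ is strictly lower triangular, (7) implies that
$$\det\big(M+t\Lambda+E_2+tE_1\big)=\det(M+E_2)\qquad\text{for all }t.\tag{9}$$

### B. Determinant inequalities for the multipliers

In this subsection, $P\in\mathcal Z$, $\Sigma=P_{\rm s}\succ0$ and $G=P^{-1}$. Then $\det P>0$, and
$$G^T\Sigma G=G\Sigma G^T=G_{\rm s},\qquad\|\Sigma^{1/2}G\Sigma^{1/2}\|\le1.\tag{10}$$
The norm bound holds because $\Sigma^{-1/2}P\Sigma^{-1/2}$ is the identity plus a skew-symmetric matrix.

Part (i) of the next lemma is classical and also follows from the matrix-tree theorem [16]. Part (ii) combines the triangle inequality for commute times [17] with the dyadic decomposition of a triangular matrix [18].

**Lemma 3.** *For every $K\in\mathcal Z$:*

*(i) $\operatorname{tr}(KG)\ge0$ and $\det(P+K)\ge\det P$.*

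*(ii) $\|\Sigma^{1/2}GKG\Sigma^{1/2}\|_*\lesssim\ell\operatorname{tr}(K_{\rm s}G)$.*

*Proof.* The weighted graph of $P$ in (3) is connected, because $\Sigma\succ0$. Being balanced, it is strongly connected.

For $i\ne j$, let $v=G(e_i-e_j)$ and $v_\star=0$. The quantity $\sum_lp_{kl}(v_k-v_l)$ equals $1$ at $k=i$, equals $-1$ at $k=j$, and vanishes elsewhere. For $k=\star$ this follows from the other equations by balance.

If $v$ is minimal at some $k\ne j$, it is therefore minimal at every out-neighbor of $k$. By strong connectivity it is minimal at $j$. Thus
$$(e_k-e_j)^TG(e_i-e_j)\ge0\qquad\text{for all }i,j,k.\tag{11}$$

(i) By (3), $\operatorname{tr}(KG)$ is a nonnegative combination of the numbers $(e_j-e_i)^TG(e_\star-e_i)$, which are nonnegative by (11). Applying this to $P+sK$ shows that $\ln\det(P+sK)$ is nondecreasing in $s\ge0$.

(ii) Let $R(i,j)=(e_i-e_j)^TG(e_i-e_j)$. The expression $R(i,j)+R(j,k)-R(i,k)$ is a sum of two terms of the form (11), so $R$ satisfies the triangle inequality.

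Balanced weights are nonnegative combinations of simple directed cycles. It suffices to treat one cycle $v_1,\dots,v_m,v_{m+1}=v_1$, with $m\le n+1$. Put $d_i=e_{v_i}-e_{v_{i+1}}$ and $R_i=R(v_i,v_{i+1})$. Since $\sum_id_i=0$,
$$K=\sum_{j\ge i}d_jd_i^T,\qquad\operatorname{tr}(K_{\rm s}G)=\tfrac12\sum_iR_i.$$
Partition the pairs $j>i$ into rectangles $J\times I$, where $I$ and $J$ are the two halves of a dyadic interval. Each rectangle contributes $d_Jd_I^T$, where $d_I=\sum_{i\in I}d_i$ is a difference of two basis vectors. By (10) and the triangle inequality,
$$\|\Sigma^{1/2}Gd_Jd_I^TG\Sigma^{1/2}\|_*=\sqrt{(d_J^TGd_J)(d_I^TGd_I)}\le\tfrac12\sum_{i\in I\cup J}R_i.$$
Each of the $\lceil\log_2m\rceil$ dyadic levels contributes at most $\frac12\sum_iR_i$. The terms with $j=i$ contribute at most $\sum_iR_i$. ∎

**Lemma 4.** *(i) If $0\preceq\Delta\preceq\theta\Sigma$, then*
$$\left|\ln\det(P+\Delta)-\ln\det P-\operatorname{tr}(\Delta G)\right|\le\tfrac\theta2\operatorname{tr}(\Delta G).$$

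*(ii) Suppose $\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le\delta\le1/2$. Then $(P+E)_{\rm s}\succeq\Sigma/2$. Moreover, for $\tilde G=(P+E)^{-1}$, $K\in\mathcal Z$ and $y=\operatorname{tr}(K_{\rm s}G)$,*
$$|\operatorname{tr}(K(\tilde G-G))|\lesssim\delta\ell y,\qquad\|K_{\rm s}^{1/2}\tilde G\Sigma^{1/2}\|_F\le2\sqrt y,\qquad\|K_{\rm s}^{1/2}(\tilde G-G)K_{\rm s}^{1/2}\|_*\le y.$$

*Proof.* (i) Let $X=\Delta^{1/2}G\Delta^{1/2}$. By (10), $X_{\rm s}\succeq0$ and $\|X\|_F^2\le\theta\operatorname{tr}X$. In particular, $\|(I+sX)^{-1}\|\le1$ for $s\ge0$. Hence
$$\tfrac d{ds}\ln\det(I+sX)=\operatorname{tr}X-s\operatorname{tr}\big(X(I+sX)^{-1}X\big)$$
differs from $\operatorname{tr}X$ by at most $s\theta\operatorname{tr}X$. Integrate over $s\in[0,1]$.

(ii) The first claim is immediate. Put $\hat E=\Sigma^{-1/2}E\Sigma^{-1/2}$ and $\hat G=\Sigma^{1/2}G\Sigma^{1/2}$. The resolvent identity gives
$$\tilde G=G-G\Sigma^{1/2}Z\Sigma^{1/2}G,\qquad Z=\hat E(I+\hat G\hat E)^{-1},\qquad\|Z\|\le2\delta.$$
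The trace estimate follows from Lemma 3(ii). The other two follow from $\|\hat G\|\le1$ and
$$\|K_{\rm s}^{1/2}G\Sigma^{1/2}\|_F^2=\|\Sigma^{1/2}GK_{\rm s}^{1/2}\|_F^2=y.\qquad∎$$

### C. Lower bound on the convergence rate

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that*
$$\min\{\kappa_f,\kappa_\phi\}\ge C\ell^8,\qquad\text{and let}\quad\rho=\exp(-C\ell^8/\kappa).\tag{12}$$
*For every dual-space method with fixed coefficients, there is an instance with*
$$\|\hat x-x^{\rm opt}\|\ge\frac{\rho^N}{40L_\phi}\|z_0-z^{\rm opt}\|,\tag{13}$$
*and there is an instance with*
$$\|x_N-x^{\rm opt}\|\ge\rho^N\|x_0-x^{\rm opt}\|.\tag{14}$$

*Proof.* Let $A\ge48$ be an absolute constant, to be fixed in Step 3. The constants hidden in $\lesssim$ do not depend on $A$. In Steps 1–5 we assume only that $a,b\le1/(A\ell^4)$, which implies $\ell\ge1$.

Let $0<\varepsilon\le b/40$, and suppose that no instance satisfies $\|\hat x\|\ge\varepsilon\|z_0\|$. Take the matrices of Lemma 2. We will bound $\varepsilon$ from below.

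*Step 1: a range in which the perturbations are small.* Put
$$\sigma=\frac1{A\ell^2},\qquad t_0=\frac{ab}{\sigma^2},\qquad t_1=\frac1{256\,ab}.$$
Then $4\le t_1/t_0\le\kappa$. For $t\in[t_0,t_1]$, define
$$P_t=M+t\Lambda,\quad\Sigma_t=(P_t)_{\rm s},\quad G_t=P_t^{-1},\quad\Phi(t)=\ln\det P_t,\quad y(t)=\operatorname{tr}(\Lambda_{\rm s}G_t).$$
Since $W\preceq(a/t+b)\Sigma_t$, the definitions of $E_1$ and $E_2$ give
$$\|\Sigma_t^{-1/2}E_2\Sigma_t^{-1/2}\|\le\delta(t):=4\big(b+\sqrt{ab/t}\big)\le8\sigma,$$
$$\|\Sigma_t^{-1/2}\,tE_1\Sigma_t^{-1/2}\|\le4\big(a+\sqrt{abt}\big)\le4\sigma+\tfrac14.$$
The sum of these bounds is at most $1/2$. Thus Lemma 4(ii) applies to $P_t$ and $E=E_2+sE_1$ for all $s\in[0,t]$. In particular, by (9), the number $\Psi_0=\ln\det(M+E_2)$ is well defined.

By (10), $\|\Lambda_{\rm s}^{1/2}G_t\Lambda_{\rm s}^{1/2}\|\le1/t$, and so $y(t)\le n/t$. The aim of the next two steps is a much better bound on
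$$Y=abn+\max_{t\in[t_0,t_1]}y(t).$$

*Step 2: the determinant of $P_t$ grows slowly.* We have $\frac d{dt}G_t=-G_t\Lambda G_t$. Lemma 3(ii) and $t\Lambda_{\rm s}\preceq\Sigma_t$ give
$$\|\Lambda_{\rm s}^{1/2}G_t\Lambda G_t\Lambda_{\rm s}^{1/2}\|_*\lesssim\ell Y/t.$$
Integrating from $t$ to $t_1$,
$$\|\Lambda_{\rm s}^{1/2}G_t\Lambda_{\rm s}^{1/2}\|_*\lesssim n/t_1+\ell Y\ln(t_1/t_0)\lesssim\ell^2Y.\tag{15}$$

Split $U_1$ into two square blocks, each of norm at most $4$, so that
$$E_1=a\Lambda_{\rm s}^{1/2}U_{11}\Lambda_{\rm s}^{1/2}+\sqrt{ab}\,M_{\rm s}^{1/2}U_{21}\Lambda_{\rm s}^{1/2}.$$
Let $\tilde G=(P_t+E_2+sE_1)^{-1}$ with $s\in[0,t]$. By (15), Lemma 4(ii) and $M_{\rm s}\preceq\Sigma_t$,
$$|\operatorname{tr}(\tilde GE_1)|\le4a\|\Lambda_{\rm s}^{1/2}\tilde G\Lambda_{\rm s}^{1/2}\|_*+4\sqrt{abn}\,\|\Lambda_{\rm s}^{1/2}\tilde G\Sigma_t^{1/2}\|_F\lesssim\beta,$$
where $\beta=a\ell^2Y+\sqrt{abnY}$.

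The trace on the left is the derivative of $\ln\det(P_t+E_2+sE_1)$ with respect to $s$. Put $\Psi(t)=\ln\det(P_t+E_2)$. Integrating over $s\in[0,t]$ and using (9) gives
$$|\Psi(t)-\Psi_0|\lesssim t\beta.\tag{16}$$
Lemma 4(ii) with $E=E_2$ and $K=\Lambda$ also gives $|\Psi'(t)-\Phi'(t)|\lesssim\delta(t)\ell Y$. As $\delta$ is decreasing,
$$\Phi(2t)-\Phi(t)\lesssim t\big(\beta+\delta(t)\ell Y\big),\qquad t_0\le t\le t_1/2.\tag{17}$$

*Step 3: slow growth bounds $Y$.* Let $\theta=1/\ell$ and $\Delta=\theta t\Lambda_{\rm s}\in\mathcal Z$. Apply Lemma 4(i), then Lemma 3(i), and then Lemma 4(i) again:
$$\begin{aligned}(1-\tfrac\theta2)\theta t\,y(t)&\le\ln\det(P_t+\Delta)-\Phi(t)\\&\le\ln\det(P_{2t}+\Delta)-\Phi(t)\\&\le(1+\tfrac\theta2)\theta t\,y(2t)+\Phi(2t)-\Phi(t).\end{aligned}$$
Consequently,
$$y(t)\le\Big(1+\frac2\ell\Big)y(2t)+\frac{2\ell}t\big(\Phi(2t)-\Phi(t)\big).\tag{18}$$

Start from any $t\in[t_0,t_1]$ and iterate (18) until the argument lies in $(t_1/2,t_1]$, where $y\lesssim abn$. This takes at most $\log_2\kappa$ steps, so the product of the factors $1+2/\ell$ is bounded by an absolute constant. Along these steps, $\sum_j\delta(2^jt)\lesssim b\ell+\sigma\lesssim\sigma$. From (17) and $abn\le Y$ we obtain
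$$Y\lesssim abn+\ell^2\beta+\sigma\ell^2Y\lesssim Y/A+\ell^2\sqrt{abnY}.$$
Fix $A$ large enough to absorb the term $Y/A$. Then
$$Y\lesssim\ell^4abn.\tag{19}$$

*Step 4: replacing $\Lambda$ by its symmetric part.* Put $\tau=2t_0$ and, from now on, $\Delta=\tau\Lambda_{\rm s}$. Since $\beta\lesssim Y$ and $\delta(t)\ell\lesssim1$, inequalities (16) and (17) give
$$\Psi(\tau)-\Psi_0\lesssim\tau Y,\qquad\Phi(\tau)-\Phi(t_0)\lesssim\tau Y.\tag{20}$$
For $\xi\in[0,1/2]$, let
$$Q_\xi=M+\tau\big((1-\xi)\Lambda+\xi\Lambda^T\big)\in\mathcal Z.$$
Its symmetric part is $\Sigma_\tau$. Both $Q_\xi-P_{t_0}$ and $(P_\tau+2\Delta)-(Q_\xi+\Delta)$ belong to $\mathcal Z$. By Lemmas 3(i) and 4(i), and (20),
$$\begin{aligned}\tfrac12\operatorname{tr}(\Delta Q_\xi^{-1})&\le\ln\det(Q_\xi+\Delta)-\ln\det Q_\xi\\&\le\ln\det(P_\tau+2\Delta)-\Phi(t_0)\\&\le4\tau y(\tau)+\Phi(\tau)-\Phi(t_0)\lesssim\tau Y.\end{aligned}$$

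Lemma 3(i) gives $\tau\operatorname{tr}((\Lambda^T-\Lambda)Q_\xi^{-1})\le2\operatorname{tr}(\Delta Q_\xi^{-1})$. Using Lemma 4(ii) with $K=\Lambda$ and $K=\Lambda^T$, we get
$$\tfrac d{d\xi}\ln\det(Q_\xi+E_2)=\tau\operatorname{tr}\big((\Lambda^T-\Lambda)(Q_\xi+E_2)^{-1}\big)\lesssim\tau Y.$$
Let $T=Q_{1/2}+E_2=M+E_2+\Delta$. Integrating in $\xi$ and using (19) and (20),
$$\ln\det T-\Psi_0\lesssim\tau Y\lesssim A^2\ell^8N/\kappa.\tag{21}$$

*Step 5: fast convergence makes $M+E_2$ nearly singular.* Put $X=\Delta^{1/2}T^{-1}\Delta^{1/2}$, so that $e^{\Psi_0}/\det T=\det(I-X)$. Since $T_{\rm s}\succeq\Sigma_\tau/2\succeq\Delta/2$, we have $X^TX\preceq X+X^T$. Thus $\|I-X\|\le1$, and $\det(I-X)$ is at most the smallest singular value of $I-X$.

The bound $T_{\rm s}\succeq\Sigma_\tau/2$ also gives $\|T^{-1}v\|_{\Sigma_\tau}\le2\|\Sigma_\tau^{-1/2}v\|$ for all $v$. Moreover, $W\preceq(a/\tau+b)\Sigma_\tau\preceq\Sigma_\tau/b$. With (7) and $r=B^TU_3$, this yields
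$$\|T^{-1}r\|_{\Sigma_\tau}\le8/\sqrt b,\qquad\|\mathbf 1\|_{\Sigma_\tau}\ge\sqrt{b/2}.$$
By (7), $\mathbf 1=T^{-1}(\Delta\mathbf 1-\varepsilon r)$. Hence
$$\sqrt{b/2}\le2\|\Delta^{1/2}\mathbf 1\|+8\varepsilon/\sqrt b.$$
Since $\varepsilon\le b/40$, it follows that $\|\Delta^{1/2}\mathbf 1\|\ge\sqrt b/4$. On the other hand,
$$(I-X)\Delta^{1/2}\mathbf 1=\Delta^{1/2}T^{-1}(M+E_2)\mathbf 1=-\varepsilon\Delta^{1/2}T^{-1}r,$$
and this vector has norm at most $8\varepsilon/\sqrt b$. Therefore $\det(I-X)\le32\varepsilon/b$.

Comparing with (21), we obtain
$$\varepsilon\ge\frac b{32}\exp(-c\ell^8N/\kappa)$$
for an absolute constant $c>0$. This fails for $\varepsilon=\frac b{40}\exp(-c\ell^8N/\kappa)$, so for that value some instance has $\|\hat x\|\ge\varepsilon\|z_0\|$. Undoing the normalization proves (13) for any $C\ge\max\{A^2,c\}$.

*Step 6: the last iterate.* Take $C>\max\{256A^2,\,256c+5\}$. Suppose that (14) fails on every instance. Run the method $\lceil\kappa/N\rceil$ times, restarting each time from the last dual iterate. The result is a method with fixed coefficients and horizon $N'\in[\kappa,\kappa+N]$, which satisfies $\|x_{N'}\|\le\rho^{N'}\|x_0\|$ on every instance.

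Since $\ln(\kappa+N')\le2\ell$, Steps 1–5 apply to this method with $\hat x=x_{N'}$. Using $\|z_0\|\ge b\|x_0\|$, they give an instance with
$$\|x_{N'}\|\ge\frac1{40\kappa_\phi}\exp(-256c\,\ell^8N'/\kappa)\|x_0\|.$$
As $\ln(40\kappa_\phi)\le5\ell^8N'/\kappa$, this contradicts the choice of $C$. ∎

**Remark 1.** The sign pattern of the multipliers enters only through Lemma 3. For quadratic functions, arbitrary skew-symmetric matrices can be added to $\Lambda$ and $M$, and that lemma no longer holds. This accounts for the difference between the quadratic and the general case.

## IV. Dual-Space Methods with Adaptive Coefficients

We call a method (5) *continuous* if row $k$ of $H$ is a continuous function of

- the Gram matrix of the vectors $z_j,x_j,u_j$ with $j<k$, and
- the values $f(x_j),\phi(x_j)$ with $j<k$,

and if $w$ is a continuous function of the same data for $j\le N$.

This class contains stepsizes of Polyak, Barzilai–Borwein and AdaGrad-norm type with regularized denominators. It also contains regularized Anderson mixing of the dual iterates, and coefficients computed from these data by a continuous learned rule.

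### A. Reduction to fixed coefficients

For given coefficients, the data of the hard instances form a convex set. A fixed-point argument then selects an instance that is hard for the very coefficients it causes the method to choose.

**Theorem 2.** *Theorem 1 holds, with the same constant, for every continuous dual-space method. The instances can be taken in dimension $3N+3$ and satisfying (6).*

*Proof.* We first construct compact sets of data and coefficients. Put $r_0=1$. Given $r_0,\dots,r_k$, let $\Omega_k$ be the set of positive semidefinite Gram matrices and values, with indices $j\le k$, such that:

- $\|z_0\|^2=1$, and $\|z_j\|^2\le r_j^2$ for $j\le k$;
- together with the zero triple, the triples $(x_j,u_j,f_j)$ satisfy (1) for $S(\mu_f,L_f)$;
- together with the zero triple, the triples $(x_j,z_j,\phi_j)$ satisfy (1) for $S(\mu_\phi,L_\phi)$.

These constraints are linear in the data. By Lemma 1 they imply $\|x_j\|\le r_j/\mu_\phi$ and $\|u_j\|\le L_fr_j/\mu_\phi$, and they bound the values. Thus $\Omega_k$ is convex and compact.

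For $k<N$, continuity gives a bound $c_{k+1}$ on the $\ell_1$ norm of row $k+1$ of $H$ over $\Omega_k$. Define
$$r_{k+1}=1+c_{k+1}(L_f/\mu_\phi)\max_{j\le k}r_j.$$
Let $\mathcal H$ be the set of pairs $(H,w)$ whose rows obey these bounds, and for which $w$ lies in the convex hull of its values on $\Omega_N$. This set is convex and compact. The method defines a continuous map $\mathcal R:\Omega_N\to\mathcal H$.

For $(H,w)\in\mathcal H$, let $\mathcal B(H,w)$ consist of the data in $\Omega_N$ that satisfy
$$\Big\|z_k-z_0+\sum_{j<k}h_{kj}u_j\Big\|^2=0\quad(1\le k\le N),\qquad\Big\|\sum_kw_kx_k\Big\|^2\ge\frac{\rho^{2N}}{(40L_\phi)^2}.\tag{22}$$
These conditions are linear in the data and continuous in $(H,w)$. Hence $\mathcal B$ has convex values and a closed graph.

Its values are also nonempty. Take the instance of Theorem 1 for $(H,w)$ and normalize it by (6). Replacing $f$ and $\phi$ by $s^{-2}f(s\,\cdot)$ and $s^{-2}\phi(s\,\cdot)$ for a suitable $s$, we may assume $\|z_0\|=1$. Induction then gives $\|z_k\|\le r_k$, so the data of this instance lie in $\mathcal B(H,w)$.

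Kakutani's theorem [19] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point. It gives $\omega\in\Omega_N$ with $\omega\in\mathcal B(\mathcal R(\omega))$.

Realize the Gram matrix of $\omega$ by vectors in $\mathbb R^{3N+3}$, and obtain $f$ and $\phi$ from Lemma 1. By induction on $k$, the adaptive method started at $z_0$ chooses the coefficients $\mathcal R(\omega)$ and produces exactly these vectors. So (13) follows from (22).

For (14), replace the last condition in (22) by $\|x_N\|^2\ge\rho^{2N}\|x_0\|^2$. ∎

**Remark 2.** In view of (6), the data available to the method include the objective gaps and the distances to the solution. The lower bound holds even with this information.

### B. Iteration complexity

Let $N(\varepsilon)$ be the smallest horizon at which some continuous dual-space method guarantees $\|x_N-x^{\rm opt}\|\le\varepsilon\|x_0-x^{\rm opt}\|$ on all instances.

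**Corollary 1.** *If $\min\{\kappa_f,\kappa_\phi\}\ge C(3\ln\kappa)^8$, $\kappa\ge2$ and $e^{-\kappa}\le\varepsilon<1$, then*
$$\frac{\kappa\ln(1/\varepsilon)}{C(3\ln\kappa)^8}\le N(\varepsilon)\le\left\lceil2\kappa\ln\frac{\sqrt{\kappa_\phi}}\varepsilon\right\rceil.$$
*The upper bound is attained by MD with a constant stepsize.*

*Proof.* The upper bound follows from (4). If $N(\varepsilon)\le\kappa^2$, then $\ell\le3\ln\kappa$ and the lower bound follows from (14). Otherwise, $N(\varepsilon)>\kappa^2\ge\kappa\ln(1/\varepsilon)$. ∎

**Corollary 2.** *Fix $L_f,\mu_\phi>0$. For all sufficiently large $N$ and every continuous dual-space method, there is an instance with $f$ convex and $L_f$-smooth, $\phi$ $\mu_\phi$-strongly convex, $\kappa_\phi\lesssim\ln^8N$, and*
$$f(\hat x)-f(x^{\rm opt})\gtrsim\frac{L_f\,D_\phi(x^{\rm opt},x_0)}{\mu_\phi\,N\ln^{16}N}.$$

*Proof.* Take $\kappa_f=N$ and $\kappa_\phi=C(3\ln N)^8$. For large $N$ we have $\ell\le3\ln N$, condition (12) holds, and $\rho^N\ge1/e$. Combine (13) with
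$$f(\hat x)-f(x^{\rm opt})\ge\frac{L_f}{2N}\|\hat x-x^{\rm opt}\|^2,\qquad D_\phi(x^{\rm opt},x_0)\le\frac{\|z_0-z^{\rm opt}\|^2}{2\mu_\phi}.\qquad∎$$

## V. Examples

### A. One quadratic function

If $\bar\phi$ is quadratic with Hessian $Q$, set $v=Q^{1/2}z$. If $f$ is quadratic with Hessian $Q$, set $v=Q^{-1/2}z$. In both cases, (5) becomes a Euclidean first-order method in $v$, with the same coefficients, applied to a function in $S(\mu_f/L_\phi,\,L_f/\mu_\phi)$. Nesterov's coefficients [5] then reach accuracy $\varepsilon$ in $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ iterations.

Some lower bound on both condition numbers is therefore necessary in (12), and the obstruction requires both functions to be nonquadratic. This contrasts with MD itself, whose rate in [2] is matched by quadratics.

### B. Stepsize schedules and primal averaging

Take $\kappa_f=\kappa_\phi$, as in the numerical study of [2]. Corollary 1 shows that no deterministic schedule achieves complexity $O(\kappa^p\ln(1/\varepsilon))$ with $p<1$. In particular, the silver acceleration of [8] has no counterpart for MD on this class.

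For smooth convex objectives, the method of [6] attains an error of order $L_fD_\phi(x^{\rm opt},x_0)/(\mu_\phi N^2)$. Corollary 2 shows that its primal averaging cannot be replaced by operations on the dual variable, nor postponed to the output.

### C. Dual space preconditioning

The method of [20] iterates $x_{k+1}=x_k-\eta\nabla\psi(\nabla f(x_k))$, where $\psi$ is convex and $\nabla\psi(0)=0$. This is MD with $(z,\bar\phi,f)$ renamed as $(x,f,\psi)$.

Let $\psi$ be smooth and strongly convex, and suppose that (12) holds with $\kappa_\psi$ in place of $\kappa_\phi$. By Theorem 2, every continuous method with
$$x_k=x_0-\sum_{j<k}h_{kj}\nabla\psi(\nabla f(x_j))$$
has an instance on which $\|\nabla f(x_N)\|\ge\rho^N\|\nabla f(x_0)\|>0$. Momentum applied after the preconditioner is thus subject to the same limit.

## VI. Conclusion

We have shown that, when both condition numbers are at least polylogarithmic in their product, MD with a constant stepsize is optimal up to logarithmic factors among continuous dual-space methods. A polynomial speedup requires leaving this class, for instance by averaging in the primal space. The proof uses exact interpolation, determinant inequalities for time-varying multipliers, and a fixed-point reduction from adaptive to fixed coefficients.

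The logarithmic exponents have not been optimized. It remains open whether randomized or discontinuous rules, such as bisection line searches, can do better.
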